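# COMPLEXITY AND THE EFFORT OF ITERATION IN LOG-CONCAVE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A large system is often treated by dividing its variables into classes and attending to one class at a time. For positive definite linear equations and two classes, van Emden bounded the rate of such an iteration by the interaction between the classes. He suggested that complexity, the total amount of interaction, is related to computational effort more generally. We prove such a relation for every log-concave distribution. The iteration is the random-scan Gibbs sampler, and the complexity $C$ is the total correlation of the classes.

In chapter 1 we state the results. For a fixed accuracy, and a starting density at most a fixed multiple of the target, $O(e^{2C}(C+2)^5)$ sweeps suffice. The dimension and the number of classes do not enter, and neither smoothness nor strong convexity is assumed. This is a case of a perturbation theorem for log-concave distributions at bounded divergence from a product or a well-conditioned distribution. The dependence on the accuracy and on the start is polynomial in general. It is polylogarithmic if, for instance, the perturbation is the restriction to a convex set of fixed probability.

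In chapter 2 the constraints of the system are softened by means of a weight. In chapter 3 the proof is completed by transporting the classes at different speeds. In chapter 4 examples show that the exponent $2C$ cannot be lowered and that $C$ gives no bound for the spectral gap.

## 1. COMPLEXITY AS A BOUND FOR THE NUMBER OF ITERATIONS

### 1.1. INTRODUCTION

Let the coordinates of $x\in\mathbb R^N$ be divided into $n$ classes $x_1,\dots,x_n$ of arbitrary sizes. Let $\mu$ be a probability density, and write $D(\mu\|\nu)=\int\mu\log(\mu/\nu)$. Van Emden [5] defined the *complexity* of this system as

$$C=D(\mu\,\|\,\text{the product of its } n \text{ marginals}).$$

This is Watanabe's total correlation [21]. However the system is split up hierarchically, $C$ is the sum of the interactions at the splits.

For a normal distribution and two classes, section 3.6 of [5] contains the identity $e^{-2C}=\prod_j(1-\rho_j^2)$. The $\rho_j$ are the canonical correlations, and the largest of them is the convergence factor of block Jacobi iteration. Hence a number of cycles of order $e^{2C}$ reduces the error by a fixed factor. The dimension does not appear.

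Complexity is defined for any distribution, and so is the iteration. The *Gibbs sampler* replaces one class by a draw from its conditional distribution given the others. For a normal distribution and a fixed order, its mean performs block Gauss–Seidel iteration [18]. One may therefore ask whether complexity bounds the number of iterations outside the normal case.

Some hypothesis is needed. The uniform distribution on $[-1,0]^2\cup[0,1]^2$ has $C=\log2$, and the sampler never leaves the square in which it starts. We shall show that log-concavity is enough.

The known bounds for log-concave distributions are of two kinds. Ascolani, Lavenant and Zanella [1] proved entropy contraction within a number of sweeps proportional to the condition number. Their potential is strongly convex and smooth, apart from terms that involve one class only. Regularity is also assumed in [8, 20]. These hypotheses exclude a hard constraint that links the classes.

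Bounds that allow such constraints grow with the dimension [12, 14, 7]. For a convex body containing a unit ball, with Poincaré constant $C_{\rm PI}$, Kook and Vempala [11] obtained a relaxation time of $O(N^2C_{\rm PI})$ sweeps. This holds whatever the complexity, and it is a true spectral gap, so our results do not contain it. But for a convex subset of the cube with half its volume it gives a power of $N$, where we obtain a constant.

The analogous question for increasing subsets of the discrete cube was raised by Ding and Mossel [4] and answered in [6, 3]. Those proofs use monotonicity. For diffusions, E. Milman [13] and Barthe and Milman [2] showed that the Poincaré inequality survives log-concave perturbations of bounded divergence. For the Gibbs sampler the corresponding statement about the spectral gap is false (see 4.1), and the right statement has an additive error.

### 1.2. A MEASURE OF EFFORT

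Let $E_i$ be the conditional expectation under $\mu$ given all classes except the $i$-th, and put

$$\mathcal E(f)=\sum_{i=1}^n\int(f-E_if)^2\mu .$$

For $0<\varepsilon\le\frac12$, let $K(\varepsilon)$ be the least $K\ge1$ such that

$$\operatorname{Var}_\mu f\le K\,\mathcal E(f)+\varepsilon\qquad\text{for all measurable } f:\mathbb R^N\to[0,1]. \tag{1.1}$$

This is a weak Poincaré inequality [19]. In a *step* of the random-scan sampler a class is chosen uniformly and redrawn. A *sweep* consists of $n$ steps. The following standard argument shows that $K$ counts sweeps.

**LEMMA 1.1**

Suppose the starting density is at most $M\mu$, where $M\ge1$, and put $K=K(\varepsilon^2/M^2)$. After at least $K\log(M/\varepsilon^2)$ sweeps, the total variation distance from $\mu$ is at most $\varepsilon$. For $n=2$ the same holds, with one extra step, if the classes are redrawn alternately.

PROOF. Let $Mf_k\mu$ be the density after $k$ steps. Then $0\le f_k\le1$ and $\operatorname{Var}f_0\le1/M$. The operator $P=n^{-1}\sum E_i$ satisfies $0\le P\le I$, so

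$$\operatorname{Var}f_{k+1}\le\operatorname{Var}f_k-\mathcal E(f_k)/n .$$

By (1.1), $M^2\operatorname{Var}f_k\le Me^{-k/(nK)}+\varepsilon^2$. The left side is the $\chi^2$-divergence, which is at least four times the squared distance. With two alternating classes, every step after the first reduces the variance by exactly $\mathcal E(f_k)$. This completes the proof.

### 1.3. BOUNDS WITHOUT THE DIMENSION

Throughout, $c$ denotes an absolute constant that may change from one occurrence to the next.

**THEOREM 1.1**

For every log-concave density $\mu$ and every division into classes with complexity $C$,

$$K(\varepsilon)\le c\,e^{2C}(C+2)^5\,\varepsilon^{-2}.$$

The product of the marginals may be replaced by a more general density. We call a probability density $\nu=e^{-U}$ a *reference density with condition number* $\kappa$ if

$$U(x)=U_0(x)+\sum_{i=1}^nU_i(x_i). \tag{1.2}$$

Here the $U_i$, $i\geq 1$, are convex and may take the value $+\infty$. Either $U_0=0$ and $\kappa=1$, or $U_0$ is $C^2$ and $\alpha I\le\nabla^2U_0\le\kappa\alpha I$ for some $\alpha>0$.

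**THEOREM 1.2**

Let $\mu$ be a log-concave density and $\nu$ a reference density with condition number $\kappa$.

(a) If $D=D(\mu\|\nu)$, then

$$K(\varepsilon)\le c\,\kappa\,e^{2D}(D+2)^3\Big(\frac{D+2}{\varepsilon}+\log\kappa\Big)^2 .$$

(b) If $D_2=\log\int\mu^2/\nu$, then

$$K(\varepsilon)\le c\,\kappa\,e^{2D_2}\Big(D_2+\log\frac{2\kappa}{\varepsilon}\Big)^2 .$$

In particular, if $\mu$ is $\nu$ conditioned on a convex set of probability $q$, then

$$K(\varepsilon)\le c\,\kappa\,q^{-2}\log^2\frac{2\kappa}{q\varepsilon}. \tag{1.3}$$

Marginals of log-concave functions are log-concave (Prékopa [17]), a fact we shall use repeatedly. Hence Theorem 1.1 is the case $\kappa=1$ of (a).

The sampler does not need to know $\nu$. Theorem 1.2 resembles the perturbation principle of Holley and Stroock [9], but it requires a divergence to be bounded instead of the oscillation of $\log(\mu/\nu)$. The bound (1.3) applies, for instance, to a normal distribution truncated by any number of linear inequalities.

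### 1.4. REDUCTION TO A SINGLE INEQUALITY

Define the *overlap* $o(t)=\int\min(\mu,e^t\nu)$.

**THEOREM 1.3**

Let $\mu$ and $\nu$ be as in Theorem 1.2. Let $0\le a\le\Lambda$, $\;p=o(a)>0$ and $0<\varepsilon\le\frac12$. Put

$$B=e^ap^{-1}\log(5/p),\qquad L=\Lambda+\log(\kappa B/\varepsilon).$$

Then every measurable $f:\mathbb R^N\to[0,1]$ satisfies

$$\operatorname{Var}_\mu f\le c\,\kappa B^2L^2\,\mathcal E(f)+\varepsilon+1-o(\Lambda). \tag{1.4}$$

Note that $B>1$ and $L>1$. We first derive Theorem 1.2. We have $1-o(t)\le\mu\{\log(\mu/\nu)>t\}$.

Since $\int\mu\log_+(\nu/\mu)\le1/e$, this probability is at most $(D+1)/t$. For (a), take $a=D+2$ and $\Lambda=2(D+2)/\varepsilon$. Then $p\ge1/(D+2)$ and $B^2\le ce^{2D}(D+2)^3$.

The same probability is at most $e^{D_2-t}$. For (b), take $a=D_2+\log2$ and $\Lambda=D_2+\log(2/\varepsilon)$, so that $p\ge\frac12$.

In both cases $1-o(\Lambda)\le\varepsilon/2$, and we apply (1.4) with $\varepsilon/2$.

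In proving Theorem 1.3 we may make three simplifications. For fixed $f$, $n$, $a$ and $\Lambda$, both sides of (1.4) are continuous under $L^1$-convergence of $\mu$ and $\nu$. For $\mathcal E(f)$ this holds because its $i$-th term is the minimum of $\int(f-g)^2\mu$ over $[0,1]$-valued $g$ not depending on $x_i$.

1. *$U$ is finite and $C^1$, with a gradient of at most linear growth.* Replace each $U_i$, $i\ge1$, by a Moreau envelope and renormalize. The envelopes increase to $U_i$ almost everywhere, and $\kappa$ is unchanged. Dominated convergence applies, because either $U_0$ is strongly convex or each $U_i$ grows at least linearly.

2. *$\mu=\exp(-\max_j\ell_j)$, for finitely many affine functions $\ell_j$, each of which is the strict maximum somewhere.* Indeed, $-\log\mu$ is almost everywhere an increasing limit of such maxima. Since it grows at least linearly, all of them may be taken to do so.

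3. *$f$ is continuous.* Both sides of (1.4) are continuous for $f\in L^2(\mu)$.

No absolute constant will depend on these approximations.

The rest of the proof uses three known ideas. Triangular transport for the Gibbs sampler is due to [1]. A spectral gap is certified by a vector field in [11]. An entropy is bounded by its derivative along a transport in [16]. What has to be added is a way of handling the constraints at a cost free of the dimension.

## 2. A WEIGHT THAT SOFTENS THE CONSTRAINTS

### 2.1. THE DISPLACEMENT OF THE FACETS

A convex set of normal probability $\frac12$ can have a boundary measure of order $N^{1/4}$ [15]. A boundary layer of one fixed thickness will therefore not serve. We give each facet $\ell_j$ a thickness $b_j$ of its own. The thicknesses come from a variational problem of the kind used in Minkowski's existence theorem for polytopes.

Put $\delta=pe^{-a}/16$.

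**LEMMA 2.1**

There are numbers $b_j>0$ such that the function $R=\max_j(\ell_j-U)_+/b_j$ satisfies

$$\int e^{R/2}\nu\le7, \tag{2.1}$$

and such that

$$\int\min\Big(\exp\big(-\max_j(\ell_j+\delta b_j)\big),\,e^a\nu\Big)\ge p/4. \tag{2.2}$$

PROOF. For a real vector $b$, put $W_b=\max_j(\ell_j-b_j)$ and

$$F(b)=\int\big(1-\exp(-e^{U-W_b-a})\big)\,\nu .$$

The function $\varphi(x,t)=\exp(-t-a-e^{U(x)-t-a})$ is positive, log-concave in $(x,t)$, and at most $\nu(x)$. The $\ell_j$ have distinct gradients, so ties in $W_b$ form a null set. By dominated convergence $F$ is $C^1$, and

$$\partial_jF(b)=\int_{\{\ell_j-b_j=W_b\}}\varphi\big(x,\ell_j(x)-b_j\big)\,dx. \tag{2.3}$$

In particular $\partial_jF(0)>0$. Since $0\le F\le1$, the function

$$F(b)-e^{-1}\sum_jb_j\,\partial_jF(0)$$

attains a maximum over the vectors $b\ge0$. Fix a maximizing $b$.

If $b_j=0$, the domain of integration in (2.3) contains the one at the origin, and the integrand is the same. Then $\partial_jF(b)\ge\partial_jF(0)$, which contradicts maximality. Hence all $b_j>0$, and $\partial_jF(b)=e^{-1}\partial_jF(0)$.

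By (2.3) and Prékopa's theorem, $k_j(r)=\partial_jF(rb)$ is log-concave for $r\in\mathbb R$. It agrees with $k_j(0)e^{-r}$ at $r=0$ and at $r=1$. It therefore lies above that function on $[0,1]$ and below it elsewhere.

Put $\Phi(r)=F(rb)$, so that $\Phi'=\sum_jb_jk_j$. Then

$$\Phi'(r)\ge\Phi'(0)e^{-r}\ \text{ on }[0,1],\qquad \Phi'(r)\le\Phi'(0)e^{-r}\ \text{ elsewhere}.$$

The first inequality gives $\Phi'(0)\le(1-e^{-1})^{-1}<2$. Since $\Phi(\infty)=1$, the second then gives

$$1-\Phi(r)\le2e^{-r}\quad(r\ge1),\qquad\Phi(0)-\Phi(-\delta)\le4\delta .$$

If $R(x)>r\ge1$, then $W_{rb}(x)>U(x)$, so that $\exp(-e^{U-W_{rb}-a})\ge1/e$ at $x$. Thus $\nu\{R>r\}\le e(1-\Phi(r))\le6e^{-r}$. The final bound is trivial for $r<1$, and (2.1) follows by integration.

For $u\geq 0$ we have $\frac12\min(1,u)\le1-e^{-u}\le\min(1,u)$. The left inequality gives $\Phi(0)\ge pe^{-a}/2$, and hence $\Phi(-\delta)\ge pe^{-a}/4$. The right inequality turns this into (2.2). This completes the proof.

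### 2.2. THE WEIGHT AND ITS GRADIENT

We now move all facets inward and average over the distance moved. For $r\ge0$ put

$$V_r=r+\max\Big(\max_j(\ell_j+rb_j),\;U-\Lambda\Big),\qquad\lambda_r=e^{-V_r},\qquad z(r)=\int\lambda_r .$$

Define

$$\lambda=\lambda_0=\min(\mu,e^\Lambda\nu),\qquad m=\int_0^\infty\lambda_r\,dr .$$

The function $V_r(x)$ is convex in $(x,r)$, so $m$ and $z$ are log-concave. We have $0<m\le\lambda$, because $\lambda_r\le e^{-r}\lambda$. Also $z(0)=o(\Lambda)\le1$, and (2.2) gives

$$z(\delta)\ge e^{-\delta}p/4\ge p/5. \tag{2.4}$$

**LEMMA 2.2**

For almost every $x$ and every $y$,

$$-\nabla m(x)\cdot(y-x)\le m(x)\big(U(y)-V_0(x)+1\big)+\lambda(x)R(y), \tag{2.5}$$

$$-\nabla m(x)\cdot(y-x)\le m(x)\big(V_\delta(y)-V_0(x)+1\big)-\delta\lambda(x). \tag{2.6}$$

Moreover,

$$\int(\lambda/m)^{1/2}\lambda\le16\sqrt B. \tag{2.7}$$

PROOF. For almost every $x$, the function $V_r(x)$ is differentiable at $(x,r)$ for almost every $r$. Write $v=\partial_rV_r(x)\geq 1$. Then

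$$-\nabla m=\int_0^\infty\nabla V_r\,\lambda_r\,dr,\qquad\int_0^\infty v\lambda_r\,dr=\lambda,\qquad\int_0^\infty rv\lambda_r\,dr=m. \tag{2.8}$$

Suppose the maximum in $V_r(x)$ is attained by the $j$-th facet. Then $v=1+b_j$, and $\ell_j(x)=V_r(x)-rv$, and $\ell_j(y)\le U(y)+b_jR(y)$. Since $V_r\ge V_0$,

$$\nabla V_r(x)\cdot(y-x)=\ell_j(y)-\ell_j(x)\le U(y)-V_0(x)+v\big(R(y)+r\big).$$

If the maximum is attained by $U-\Lambda$, then $v=1$, and the same bound follows from $\nabla U(x)\cdot(y-x)\le U(y)-U(x)$. Integration with (2.8) gives (2.5).

Convexity in $(x,r)$ gives

$$\nabla V_r(x)\cdot(y-x)\le V_\delta(y)-V_0(x)-v(\delta-r),$$

and integration gives (2.6).

By (2.4) and the log-concavity of $z$,

$$z(0)-z(r)\le(r/\delta)\log(5/p)=16Br$$

for $r\le\delta$. For larger $r$ this is trivial. Since $m\ge r\lambda_r$, the inequality $m<r\lambda/2$ implies $\lambda_r<\lambda/2$. It can therefore hold only on a set of $\lambda$-measure at most $32Br$. Thus $\lambda\{\lambda/m>t\}\le64B/t$, and

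$$\int(\lambda/m)^{1/2}\lambda\le\int_0^\infty\min(1,64B/u^2)\,du=16\sqrt B .$$

This completes the proof.

## 3. MOVING THE CLASSES AT DIFFERENT SPEEDS

### 3.1. TRIANGULAR TRANSPORT

Put $\eta=\varepsilon/B$. Let $\rho$ and $\rho'$ be positive continuous functions with equal integrals. Suppose that $\rho/\lambda$ is bounded and that

$$\rho\ge\eta^2m/4,\qquad\rho'\le\lambda. \tag{3.1}$$

Write $x^1,\dots,x^N$ for the scalar coordinates, and $i(k)$ for the class of $x^k$. Let $T$ be Knothe's map [10] from $\rho$ to $\rho'$. Its $k$-th component $T^k$ depends on $x^1,\dots,x^k$ only. It matches the conditional distribution functions of the $k$-th coordinate given the preceding ones.

Our functions are positive, continuous and exponentially decaying. Hence $T^k$ is continuous, and as a function of $x^k$ it is a $C^1$ bijection of $\mathbb R$ with positive derivative. We have $\rho'(Tx)\prod_k\partial_kT^k(x)=\rho(x)$.

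Put $w(x)=Tx-x$, and define

$$H_i=\frac1\lambda\sum_{k:\,i(k)=i}\partial_k(mw^k),\qquad H=(H_1,\dots,H_n).$$

**LEMMA 3.1**

If $g$ is bounded, measurable and does not depend on $x_i$, then $\int gH_i\lambda=0$.

PROOF. We have $\partial_k(mw^k)=m\,\partial_kT^k-m+w^k\partial_km$. Now $\int|w|^2\rho<\infty$, the ratio $m/\rho$ is bounded, and $|\nabla m|/m$ grows at most linearly by (2.8). Hence $mw^k$ and $m-w^k\partial_km$ are integrable.

On almost every line parallel to the $k$-th axis, integrate between endpoints tending to $\pm\infty$ along which $mw^k\to0$. It follows that the nonnegative function $m\,\partial_kT^k$ has the same integral on this line as $m-w^k\partial_km$. So $\partial_k(mw^k)$ is integrable, with integral zero on almost every such line. For $i(k)=i$, the function $g$ is constant on these lines. This completes the proof.

For a vector of *speeds* $\tau\in[0,1]^n$, let $T_\tau x$ have components $x^k+\tau_{i(k)}w^k(x)$. Put

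$$J_\tau=\prod_k\big(1+\tau_{i(k)}\partial_kw^k\big),\qquad Q_\tau(x)=\frac{\nu(T_\tau x)J_\tau(x)}{\lambda(x)} .$$

A number used as a subscript stands for the constant vector. Each $T_\tau$ is again triangular and increasing. Substituting one variable at a time and using (2.1), we obtain

$$\int Q_\tau\lambda=1,\qquad\int Q_\tau\,e^{R(T_\tau x)/2}\lambda\le7. \tag{3.2}$$

Since $u\ge\log(1+u)$,

$$\lambda\;\tau\cdot H\ge\nabla m\cdot(T_\tau x-x)+m\log J_\tau. \tag{3.3}$$

Together with (2.5) and $m\le\lambda$, this gives

$$-\tau\cdot H\le1+\log_+(1/Q_\tau)+R(T_\tau x). \tag{3.4}$$

### 3.2. COMPLEMENTARY SPEEDS

By (3.2), $Q_\tau$ is seldom large. In (3.4) we need to know that it is seldom small. This follows by comparing $\tau$ with $1-\tau$: if $Q_\tau$ is small, then $Q_{1-\tau}$ tends to be large.

Later the speeds will be chosen depending on $x$. We therefore need one bound that holds for all speeds at once, with a penalty for unequal ones. Write $\operatorname{kl}(\sigma,\theta)$ for the divergence between Bernoulli distributions with parameters $\sigma$ and $\theta$.

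**LEMMA 3.2**

There is a function $X\ge1$ with $\int X\lambda\le e^{7L}$ such that the following holds at almost every $x$. For all $s\in\{1,\frac12,\frac14,\dots\}$ with $\kappa s^2\ge1$, all $\theta\in\{\frac12,\frac14,\dots\}$ and all $\sigma\in[0,1]^n$,

$$-\sum_i\Big(\frac{1-s}2+s\sigma_i\Big)H_i\le25\kappa s^2\Big(\sum_i\operatorname{kl}(\sigma_i,\theta)+\log\frac X{s\theta}\Big). \tag{3.5}$$

PROOF. Let $|\tau_i-\frac12|\le s/2$ for all $i$. Put $y=T_\tau x$ and $y'=T_{1-\tau}x$, and let

$$\Delta=U(x)+U(Tx)-2U(T_{1/2}x).$$

In each class, $y_i$ and $y_i'$ lie symmetrically on the segment from $x_i$ to $(Tx)_i$. So for $i\ge1$ convexity gives

$$U_i(y_i)+U_i(y'_i)\le U_i(x_i)+U_i((Tx)_i).$$

If $U_0\ne0$, then $\Delta\ge\alpha|w|^2/4$, and

$$U_0(y)+U_0(y')\le2U_0(T_{1/2}x)+\kappa\alpha s^2|w|^2/4\le U_0(x)+U_0(Tx)+\kappa s^2\Delta .$$

In either case,

$$U(y)+U(y')\le U(x)+U(Tx)+\kappa s^2\Delta .$$

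We also have $J_\tau J_{1-\tau}\ge J_1$, since $(1+tu)(1+(1-t)u)\ge1+u$ for $0\le t\le1$. In particular $J_{1/2}^2\ge J_1$. It follows that

$$\log\frac1{Q_\tau}\le\log Q_{1-\tau}+\log\frac1{Q_0Q_1}+\kappa s^2\Delta,\qquad\Delta\le\log\frac{Q_{1/2}^2}{Q_0Q_1}. \tag{3.6}$$

Define

$$X_\tau=2+Q_\tau e^{R(T_\tau x)/2}+Q_{1-\tau}+Q_{1/2}+(Q_0Q_1)^{-1/2}.$$

By (3.6), $\log_+(1/Q_\tau)\le(3+4\kappa s^2)\log X_\tau$. Also $R(y)\le2\log X_\tau+2\log_+(1/Q_\tau)$. Hence, for $\kappa s^2\ge1$, (3.4) gives

$$-\tau\cdot H\le25\kappa s^2\log X_\tau. \tag{3.7}$$

Since $\rho'\le\lambda\le e^\Lambda\nu$, we have $Q_0\ge e^{-\Lambda}$ and $Q_1\ge e^{-\Lambda}\rho/\lambda$. Then (3.1), (3.2) and (2.7) give

$$\int X_\tau\lambda\le11+32e^\Lambda\sqrt B/\eta\le e^{6L}.$$

For $\xi\in\{0,1\}^n$, let $\tau(s,\xi)$ have components $(1-s)/2+s\xi_i$. Let $\mathbb E_\theta$ denote expectation over independent Bernoulli$(\theta)$ components $\xi_i$. Put

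$$X=\sum_{s,\theta}s\theta\;\mathbb E_\theta X_{\tau(s,\xi)},$$

where $s$ runs through $1,\frac12,\dots$ and $\theta$ through $\frac12,\frac14,\dots$. The weights have sum 2, so $X\ge1$ and $\int X\lambda\le e^{7L}$.

For distributions $\pi,\pi'$ and a function $G$ on $\{0,1\}^n$, Gibbs' inequality gives

$$\mathbb E_\pi G\le D(\pi\|\pi')+\log\mathbb E_{\pi'}e^G .$$

Fix $x$. Let $\pi$ and $\pi'$ be the Bernoulli products with parameters $\sigma_i$ and $\theta$, and let $G(\xi)=-\tau(s,\xi)\cdot H/(25\kappa s^2)$. By (3.7), $\mathbb E_{\pi'}e^G\le X/(s\theta)$. This is (3.5), which completes the proof.

We shall use two elementary bounds, valid for $\theta\le\frac12$:

$$\operatorname{kl}(\sigma,\theta)\le\frac{(\sigma-\theta)^2}{\theta(1-\theta)},\qquad\operatorname{kl}(\sigma,\theta)\le26\log(1/\theta)\,\big(\sqrt\sigma-\sqrt\theta\big)^2. \tag{3.8}$$

The first is the comparison with $\chi^2$. It implies the second when $\sigma\le4\theta$. When $\sigma>4\theta$, use $\operatorname{kl}(\sigma,\theta)\le\sigma\log(1/\theta)$ and $\sigma\le4(\sqrt\sigma-\sqrt\theta)^2$.

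### 3.3. SPEEDS GIVEN BY CONDITIONAL MEANS

The Gibbs sampler enters when we give class $i$ the speed $(E_ih)^2$. This speed does not depend on $x_i$, so Lemma 3.1 applies. If $\mathcal E(h)$ is small, the speeds are nearly equal, so Lemma 3.2 costs little.

For $h:\mathbb R^N\to[\eta,2]$, write $\|h\|^2=\int h^2\lambda$ and

$$S(h)=L\sqrt\kappa\,\|h\|\sqrt{\mathcal E(h)}+L\kappa\,\mathcal E(h)+\eta .$$

**LEMMA 3.3**

Let $\Gamma$ be a bounded function with $\Gamma\le4L$ and $\Gamma\le\sum_iH_i$ almost everywhere. Then every measurable $h:\mathbb R^N\to[\eta,2]$ satisfies

$$\int h^2\Gamma\lambda\le c\,S(h).$$

PROOF. Put $h_i=E_ih\in[\eta,2]$ and $\zeta^2=\sum_i(h-h_i)^2$. Since $\lambda\le\mu$, we have $\int\zeta^2\lambda\le\mathcal E(h)$. Put $A=\sqrt\kappa\,h\zeta+\kappa\zeta^2$. We claim that, almost everywhere,

$$h^2\Gamma-\sum_ih_i^2H_i\le cLA+c\min(\kappa,A)\log X. \tag{3.9}$$

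This is clear if $\zeta=0$. We distinguish two other possibilities.

*Case A: $0<\zeta\le h/6$.* Let $s$ be the smallest of $1,\frac12,\dots$ that is at least $\max(\kappa^{-1/2},6\zeta/h)$. Put

$$\gamma=\frac{6h\zeta}s\le h^2,\qquad\sigma_i=\frac12+\frac{h_i^2-h^2}{6h\zeta}.$$

The Euclidean norm of the vector $(h_i^2-h^2)_i$ is at most $\zeta(2h+\zeta)\le3h\zeta$. Hence $\sigma\in[0,1]^n$, and $\sum_i\operatorname{kl}(\sigma_i,\frac12)\le1$ by (3.8). We have

$$h_i^2=\Big(h^2-\frac\gamma2\Big)+\gamma\Big(\frac{1-s}2+s\sigma_i\Big).$$

Apply $\sum H_i\ge\Gamma$ to the first term, and (3.5) with $\theta=\frac12$ to the second. Since $\kappa s^2\ge1$ and $\log(1/s)\le L$, the left side of (3.9) is at most

$$c\,\gamma\kappa s^2\,(L+\log X).$$

Finally, $\gamma\kappa s^2\le4\kappa$, and

$$\gamma\kappa s^2=6\kappa h\zeta s\le12\sqrt\kappa\,h\zeta+72\kappa\zeta^2 .$$

This proves (3.9) in case A.

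*Case B: $\zeta>h/6$.* Let $\theta$ be the largest of $\frac12,\frac14,\dots$ for which $\gamma=h^2/\theta$ is at least $\max_ih_i^2$. Then

$$\gamma\le2\max\big(h^2,\max_ih_i^2\big)\le\min(8,\,98\zeta^2),\qquad\log(1/\theta)\le\log(8/\eta^2)\le5L .$$

Put $\sigma_i=h_i^2/\gamma\in[0,1]$, so that $\sum_i(\sqrt{\sigma_i}-\sqrt\theta)^2=\zeta^2/\gamma$. By (3.5) with $s=1$, and by (3.8),

$$-\sum_ih_i^2H_i\le c\kappa L\zeta^2+c\kappa\gamma(L+\log X).$$

Also $h^2\Gamma\le144L\zeta^2$. This proves (3.9) in case B.

Now $\log X\le8L+Xe^{-8L}$, so the right side of (3.9) is at most $cLA+c\kappa Xe^{-8L}$. Integrate against $\lambda$. The sum on the left contributes zero by Lemma 3.1. The Cauchy–Schwarz inequality bounds $\int LA\lambda$ by $S(h)$. The last term contributes at most $c\kappa e^{-L}\le c\eta$. This completes the proof.

### 3.4. TWO TRANSPORTS

We can now prove Theorem 1.3. Let $f_*\in[0,1]$ be a median of $f$ for the measure $m$. Let $h$ be either $(f-f_*)_++\eta$ or $(f_*-f)_++\eta$. Then $h$ is continuous with values in $[\eta,2]$, and it equals $\eta$ on a set $Z$ that carries at least half the mass of $m$.

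Each term of $\mathcal E$ is half the mean square change of the function when one class is redrawn. Since $h$ is a 1-Lipschitz function of $f$, it follows that $\mathcal E(h)\le\mathcal E(f)$.

*The first transport bounds $h$ under the weight $m$.* Put $g=h^2$ and $\bar g=\int gm/\int m$. Take

$$\rho=(g/\bar g)\,m,\qquad\rho'=m .$$

These satisfy (3.1). By (3.3) with $\tau=1$ and the log-concavity of $m$,

$$\lambda\sum_iH_i\ge m\log\frac{m(Tx)J_1}{m(x)}=m\log\frac g{\bar g}.$$

The function $\Gamma=(m/\lambda)\log(g/\bar g)$ is bounded, and it is at most $\log(4/\eta^2)\le4L$. So Lemma 3.3 gives

$$\int g\log(g/\bar g)\,m\le cS(h).$$

Let $\psi=\log\frac12$ on $Z$ and $\psi=\log\frac32$ elsewhere. Then $\int e^\psi m\le\int m$. The inequality $u\log u\ge u\psi+u-e^\psi$, applied to $u=g/\bar g$, yields

$$\int g\log(g/\bar g)\,m\ge\int g\psi\,m\ge\log\tfrac32\int gm-\eta^2\log3 .$$

Hence

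$$\int h^2m\le cS(h). \tag{3.10}$$

*The second transport removes the weight.* Take

$$\rho=\frac{z(\delta)}{z(0)}\,\lambda,\qquad\rho'=\lambda_\delta .$$

These satisfy (3.1), by (2.4) and because $p/5\ge\eta^2/4$. By (3.3) with $\tau=1$, (2.6) and (2.4),

$$\lambda\sum_iH_i\ge\delta\lambda-m+m\log\frac{\lambda_\delta(Tx)J_1}{\lambda(x)}\ge\delta\lambda-\Big(1+\log\frac5p\Big)m .$$

Let $\Gamma$ be the right side divided by $\lambda$. It is bounded and at most 1. Lemma 3.3 and (3.10) give

$$\delta\|h\|^2\le c\log(5/p)\,S(h),\qquad\text{that is,}\qquad\|h\|^2\le cB\,S(h).$$

The first term of $S(h)$ is linear in $\|h\|$ and can be absorbed on the left. Since $B\eta=\varepsilon$, we obtain

$$\|h\|^2\le c\kappa B^2L^2\,\mathcal E(f)+c\varepsilon .$$

Adding the results for the two choices of $h$, we find

$$\operatorname{Var}_\mu f\le\int(f-f_*)^2\lambda+\int(\mu-\lambda)\le c\kappa B^2L^2\,\mathcal E(f)+c\varepsilon+1-o(\Lambda).$$

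Replacing $\varepsilon$ by $\varepsilon/c$ changes $L$ by a bounded factor and gives (1.4). This completes the proof of Theorem 1.3, and with it those of Theorems 1.1 and 1.2.

## 4. THE LIMITS OF THE BOUNDS

### 4.1. THREE EXAMPLES

Two scalar variables suffice to show which factors are needed.

*The factors $e^{2C}$ and $\kappa$.* Let $\mu$ be normal, with unit variances and correlation $r\geq0$. Then $e^{-2C}=1-r^2$. Let $f$ be the standard normal distribution function evaluated at $x_1$. We have $\operatorname{Var}f=\frac1{12}$ and $\mathcal E(f)\le(1-r^2)/(2\pi)$, so

$$K(1/24)\ge e^{2C}/4 .$$

Thus the exponent in Theorem 1.1 is exact. Taking $\nu=\mu$ gives $\kappa=(1+r)/(1-r)$ and $K(1/24)\ge\kappa/16$. So the power of $\kappa$ in Theorem 1.2 is exact too.

*The factor $q^{-2}$.* Condition the uniform distribution on the unit square on $|x_1-x_2|\le t$, where $0<t\le1$. Then $q=2t-t^2\ge t$. The density of $x_1$ is at most 2, so $f=x_1$ has variance at least $\frac1{48}$. Also $\mathcal E(f)\le t^2/3$. Hence $K(1/96)\ge1/(32q^2)$.

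*The factor $\log^2(1/\varepsilon)$.* Let $\nu=\frac14e^{-|x_1|-|x_2|}$. For $d\ge2$ put $u=2d-x_1-x_2$, and condition $\nu$ on the cone

$$|x_1-x_2|\le u/d .$$

The cone contains $[-\frac12,\frac12]^2$, so $q\ge\frac17$ and $C\le\log7$.

On $[0,1]$ the variable $u$ has density $\beta ue^u$, where $\beta=\mu\{u\le1\}=e^{-2d}/(4dq)\le\frac12$. For $f=(1-u)_+$, restricted to the cone, we find

$$\operatorname{Var}f\ge(1-\beta)\int f^2\mu\ge\beta/24 .$$

A change of one coordinate inside the cone, from $u$ to $u'$, satisfies $|u-u'|\le(u+u')/d$. If one of the two values is at most 1, the other is at most 3. Hence $\mathcal E(f)\le32\beta/d^2$.

For $\varepsilon=\beta/48$ we have $\log(1/\varepsilon)\le5d$, and therefore

$$K(\varepsilon)\ge\frac{d^2}{1536}\ge\frac{\log^2(1/\varepsilon)}{38400}.$$

So the squared logarithm in (1.3) cannot be improved. The same function shows that the spectral gap tends to zero as $d\to\infty$, although $C$ stays bounded. The additive error in (1.1) cannot be omitted.

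### 4.2. CONCLUDING REMARK

Van Emden also assigned a complexity to a covariance matrix $\Sigma$ by maximizing the interaction over orthonormal coordinate systems. Its value is

$$C_1=\frac N2\log\frac{\operatorname{tr}\Sigma}N-\frac12\log\det\Sigma .$$

Let $\mu$ be log-concave with covariance $\Sigma$, and let $D_0$ be its divergence from the normal distribution with the same mean and covariance. Let $\nu$ be normal, with that mean and covariance $(\operatorname{tr}\Sigma/N)I$. Then $D(\mu\|\nu)=C_1+D_0$, and $\nu$ is a product in every orthonormal coordinate system. By Theorem 1.2, the single number $C_1+D_0$ bounds $K(\varepsilon)$ for all such coordinate systems and all classifications at once.

Two questions remain open. We do not know whether the factor $\varepsilon^{-2}$ in Theorem 1.1 can be replaced by a power of $\log(1/\varepsilon)$ when only $C$ is bounded. Nor have we obtained a bound independent of $n$ when the classes are visited in a fixed order.

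## REFERENCES

[1] F. Ascolani, H. Lavenant and G. Zanella, Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

[2] F. Barthe and E. Milman, Transference principles for log-Sobolev and spectral-gap with applications to conservative spin systems. *Comm. Math. Phys.* 323 (2013).

[3] Y. Chen, with an appendix by Y. Peres, Mixing time under monotone censoring. arXiv:2609.16515.

[4] J. Ding and E. Mossel, Mixing under monotone censoring. *Electron. Commun. Probab.* 19 (2014).

[5] M. H. van Emden, *An Analysis of Complexity*. Mathematical Centre Tracts 35, Amsterdam, 1971.

[6] Y. Fei and R. Ferreira Pinto Jr., On the spectral expansion of monotone subsets of the hypercube (2025).

[7] M. Fernandez V, Improved $\ell_0$-isoperimetry for convex bodies via mass transport. arXiv:2608.27854.

[8] A. Goyal, G. Deligiannidis and N. Kantas, Mixing time bounds for the Gibbs sampler under isoperimetry. arXiv:2506.22258.

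[9] R. Holley and D. Stroock, Logarithmic Sobolev inequalities and stochastic Ising models. *J. Statist. Phys.* 46 (1987).

[10] H. Knothe, Contributions to the theory of convex bodies. *Michigan Math. J.* 4 (1957).

[11] Y. Kook and S. S. Vempala, Spectral gaps of hit-and-run and coordinate hit-and-run. arXiv:2608.16878.

[12] A. Laddha and S. S. Vempala, Convergence of Gibbs sampling: coordinate hit-and-run mixes fast. *Discrete Comput. Geom.* 70 (2023).

[13] E. Milman, On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177 (2009).

[14] H. Narayanan and P. Srivastava, On the mixing time of coordinate hit-and-run. *Combin. Probab. Comput.* 31 (2022).

[15] F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. Lecture Notes in Math. 1807 (2003).

[16] F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173 (2000).

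[17] A. Prékopa, On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973).

[18] G. O. Roberts and S. K. Sahu, Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. Roy. Statist. Soc. B* 59 (1997).

[19] M. Röckner and F.-Y. Wang, Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185 (2001).

[20] N. S. Wadia, A mixing time bound for Gibbs sampling from log-smooth log-concave distributions. arXiv:2412.17899.

[21] S. Watanabe, Information theoretical analysis of multivariate correlation. *IBM J. Res. Develop.* 4 (1960).
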